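\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\EP{\E^P}
\def\EQ{\E^Q}
\def\KL{\mathrm{KL}}
\def\diff{\mathrm{d}}
\def\B{\mathcal B}
\def\C{\mathcal C}
\def\G{\mathcal G}
\def\N{\mathcal N}
\def\Ebar{\bar E_{M,S}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}

\title{Optimal test statistics for multi-chain\\ Besag-Clifford e-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Besag-Clifford e-value compares a test statistic at the data with its values at $M$ Markov chain draws, and it can be averaged over $S$ chains. When the statistic is the likelihood ratio, short chains lose e-power however large $M$ and $S$ are. We ask which statistic is best for the average, and find that a different one can remove this loss. For $S>M$, the best e-power is $\KL(Q,P)-D_M$ up to an error of at most $-\log(1-M/S)$, where $D_M$ is the divergence from the alternative to the laws obtained by cherry-picking one of $M+1$ null draws. The limit of $D_M$ depends only on which moves the chain can make, and it is zero for a single step of Gaussian random-walk Metropolis. A near-optimal statistic solves a fixed-point equation that requires no normalizing constant. We also find the full trade-off between $M$ and $S$ in two regimes. For weak signals, the optimal statistic is a resolvent of the score, and parallel chains can replace sequential steps at comparable cost. For strong signals, the e-power has a single-letter formula, and the cost of a Schr\"odinger bridge gives sharp thresholds for log-optimality.
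\end{abstract}

\section{Introduction}

Let $X$ be an observation in a Polish space, and consider testing $P$ against $Q$, where $\KL(Q,P)<\infty$. An e-variable is a nonnegative statistic with null mean at most $1$, and its e-power is its expected logarithm under $Q$ \citep{ramdas2025}. The largest possible e-power is $\KL(Q,P)$. It is attained by the likelihood ratio $E=\diff Q/\diff P$, which for unnormalized models is known only up to a constant.

\citet{dombowsky2026} remove the need for this constant by using the parallel method of \citet{besag1989}. Let $U$ and $V$ be the $J$-step forward and backward kernels of a Markov chain that preserves $P$. Independently for $s=1,\dots,S$, draw a \textit{hub} $Y_s^{(0)}\sim V(X,\cdot)$, and then draw $Y_s^{(1)},\dots,Y_s^{(M)}$ independently from $U(Y_s^{(0)},\cdot)$. For any nonnegative statistics $T_1,\dots,T_S$, the \textit{multi-chain Besag-Clifford e-variable}
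\begin{equation}\label{eq:multi}
\Ebar=\frac1S\sum_{s=1}^S\widehat E_{M,s},\qquad
\widehat E_{M,s}=\frac{(M+1)T_s(X)}{T_s(X)+\sum_{m=1}^MT_s(Y_s^{(m)})},
\end{equation}
is valid whether or not the chain mixes. Those authors take $T_s\propto E$, which is the best choice when $S=1$. They show that a gap to log-optimality remains as $M$ and $S$ tend to infinity, and they control the gap by taking $J$ to be a mixing time.

The best statistic for one chain need not be the best for an average of chains. We therefore ask for the value of
\begin{equation*}
\G(M,S)=\sup_{T_1,\dots,T_S}\EQ[\log\Ebar],
\end{equation*}
and for statistics that approach it.

A Gaussian example shows how much the choice matters. Take $P=\N(0,1)$, $Q=\N(\mu,1)$ and the autoregressive kernel $U(y,\cdot)=V(y,\cdot)=\N(\rho y,1-\rho^2)$. With a common statistic $T$, letting $M\to\infty$ and then $S\to\infty$ in \eqref{eq:multi} gives
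\begin{equation}\label{eq:Binf}
\B_\infty T(X)=T(X)\int\frac{V(X,\diff y)}{UT(y)},\qquad UT(y)=\int T(x)U(y,\diff x).
\end{equation}
The function $\B_\infty T$ is the $P$-density of a point obtained by drawing $y\sim P$ and then sampling from $U(y,\cdot)$ reweighted by $T$. For $T(x)=e^{\theta x}$ this point has law $\N(\theta(1-\rho^2),1)$. The likelihood ratio has $\theta=\mu$, so it undershoots $Q$ and keeps a fraction $1-\rho^4$ of the e-power, which is $34\%$ at $\rho=0.9$. In contrast,
\begin{equation*}
T\propto E^{1/(1-\rho^2)}\qquad\text{gives}\qquad \B_\infty T=E
\end{equation*}
exactly, for every $\rho\in(-1,1)$.

Our first result covers every kernel and holds at finite $M$ and $S$. Let $C_M(A)$ be the null probability that $X$ or one of the $M$ draws of a single chain lies in $A$, so that
\begin{equation*}
C_M(A)=1-\int\{1-U(y,A)\}^{M+1}P(\diff y).
\end{equation*}
Let $\C_M$ be the convex set of probability measures $W$ with $W(A)\le C_M(A)$ for all Borel sets $A$, and put
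\begin{equation*}
D_M=\inf_{W\in\C_M}\KL(Q,W).
\end{equation*}
The members of $\C_M$ are the laws that can be produced by looking at these $M+1$ null points and cherry-picking one of them \citep{artstein1983}.

\begin{theorem}\label{thm:main}
For all $M\ge1$ and $S>M$,
\begin{equation*}
\KL(Q,P)-D_M+\log\Big(1-\frac MS\Big)\ \le\ \G(M,S)\ \le\ \KL(Q,P)-D_M.
\end{equation*}
The upper bound holds for every $S\geq1$. In particular, $\G(M,S)\to\KL(Q,P)$ as $S\to\infty$ if and only if $Q(A)\le C_M(A)$ for all $A$.
\end{theorem}

Thus many chains recover all of the evidence against $P$, apart from the evidence that cherry-picking could not have faked. The error term is the same for every null, alternative and kernel.

Section~\ref{sec:notation} fixes notation, and Sections~\ref{sec:related} and~\ref{sec:summary} describe earlier work and our contributions. Section~\ref{sec:many} constructs the statistic behind Theorem~\ref{thm:main} and studies $D_M$. Section~\ref{sec:any} treats an arbitrary number of chains. Examples are in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} discusses limitations. Longer proofs are in the supplemental material.

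\subsection{The parallel method}\label{sec:notation}

The number of steps $J\ge1$ is arbitrary and is absorbed into $U$ and $V$. Our only standing assumption on the kernels is
\begin{equation}\label{eq:balance}
P(\diff x)V(x,\diff y)=P(\diff y)U(y,\diff x).
\end{equation}
The expectations $\EP$ and $\EQ$ include the simulation, and $\P$ denotes probability under the null. For a single chain, write $(Z_0,\dots,Z_M)=(X,Y^{(1)},\dots,Y^{(M)})$. By \eqref{eq:balance}, under the null the hub has law $P$, and given the hub the $Z_i$ are iid from $U(Y^{(0)},\cdot)$. Hence the $Z_i$ are exchangeable with marginal law $P$.

A statistic is a measurable function with values in $[0,\infty)$. If a denominator in \eqref{eq:multi} vanishes, we set that e-value to $1$. Setting it to $0$ would change none of our theorems, since the lower bounds use positive statistics. We often use the Donsker-Varadhan inequality: if $\KL(W',W)<\infty$ and $f\geq0$ is $W$-integrable, then
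\begin{equation}\label{eq:DV}
\int\log f\,\diff W'\le\KL(W',W)+\log\int f\,\diff W.
\end{equation}

\subsection{Related work}\label{sec:related}

The closest work is \citet{dombowsky2026}, who introduce \eqref{eq:multi} and derive the limit \eqref{eq:Binf} for $T\propto E$. Each term of \eqref{eq:multi} is a soft-rank e-value \citep{wang2022}. For one exchangeable batch, the log-optimal choice is the likelihood ratio conditional on the unordered batch, which corresponds to $T\propto E$; see \citet{koning2025}. \citet{bortolato2026} studies arbitrary statistics with one batch of exact null draws, and finds the local efficiency $M/(M+1)$. Our Theorem~\ref{thm:weak} extends that optimum to any kernel and any number of chains. \citet{pournaderi2026} quantifies the gain from averaging a fixed randomized e-value. We know of no earlier work that optimizes the statistic for the average.

Several of our tools come from other fields. For iid draws, the inequalities defining $\C_M$ are those of \citet{border1991} for reduced-form auctions. Choosing a point with probability proportional to $T$ is Luce's choice rule, and fitting such rules is a matrix scaling problem \citep{qu2023}. On a finite space, the limit $S\to\infty$ in Theorem~\ref{thm:main} could be deduced from that theory once Proposition~\ref{prop:selection} is in hand. See \citet{baradat2022} for scaling problems with no solution, and \citet{leger2021} for convergence rates. The equation $\B_\infty T=E$ is a Schr\"odinger system \citep{leonard2014}, and solving such systems by monotone iteration goes back to \citet{fortet1940}. We use a regularized equation that always has a solution.

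Entropy trade-offs like the one in Section~\ref{sec:strong} appear in the study of reverse hypercontractivity \citep{liu2018}. That section also uses the principle that about $e^{r}$ samples are needed to imitate a law at divergence $r$ \citep{chatterjee2018}.

\subsection{Summary of contributions}\label{sec:summary}

\begin{enumerate}
\item We determine the optimal e-power up to $-\log(1-M/S)$, with no mixing assumption (Theorem~\ref{thm:main}).
\item We construct a near-optimal statistic by a monotone recursion whose inputs are the kernels and an unnormalized likelihood ratio (Theorem~\ref{thm:fixed}).
\item We show that $\lim_MD_M$ depends on the kernel only through its null sets. For common samplers, one step suffices to approach log-optimality (Proposition~\ref{prop:limit} and Corollary~\ref{cor:nomix}).
\item For weak signals, we find the optimal statistic and its efficiency at every $M$ and $S$ (Theorem~\ref{thm:weak}).
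\item We give an upper bound on $\G(M,S)$ that is tight per observation for large iid samples. It yields sharp thresholds on $M$ and $S$ for log-optimality (Theorem~\ref{thm:strong} and Corollary~\ref{cor:threshold}).
\item For the Gaussian mean-shift, we solve the many-chain problem explicitly at every $M$. Above a threshold, the optimal e-value is an averaged hard rank (Proposition~\ref{prop:gauss}).
\end{enumerate}

\section{Many chains}\label{sec:many}

\subsection{Averaged e-values as selection rules}

With a common statistic $T$ and fixed $M$, the average $\Ebar$ converges almost surely as $S\to\infty$ to $\B_MT(X)$, where
\begin{equation*}
\B_MT(x)=\E\bigg[\frac{(M+1)T(x)}{T(x)+\sum_{m=1}^MT(Y^{(m)})}\ \bigg|\ X=x\bigg].
\end{equation*}
Put $w_i=T(Z_i)/\sum_{j=0}^MT(Z_j)$, with equal weights if the sum is zero. Exchangeability gives, for all $f\ge0$,
\begin{equation}\label{eq:selection}
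\int f\,\B_MT\,\diff P=(M+1)\EP[w_0f(Z_0)]=\EP\Big[\sum_{i=0}^Mw_if(Z_i)\Big].
\end{equation}
So $\B_MT$ is the density of a point picked from $Z_0,\dots,Z_M$ with probability proportional to $T$. A good statistic is one for which the picked point resembles a draw from $Q$.

\begin{prop}\label{prop:selection}
\leavevmode
\begin{itemize}
\item[(a)] For every statistic $T$, the function $\B_MT$ is the $P$-density of a member of $\C_M$.
\item[(b)] Let $f\ge0$ with $\EP[\max_if(Z_i)]<\infty$. Then $\int f\,\diff W\le\EP[\max_if(Z_i)]$ for all $W\in\C_M$, and
\begin{equation*}
\EQ[\log f(X)]\le D_M+\log\EP[\max_if(Z_i)].
\end{equation*}
\end{itemize}
\end{prop}
\begin{proof}
For (a), take $f=\mathbf 1_A$ in \eqref{eq:selection}. The sum $\sum_iw_i\mathbf 1_A(Z_i)$ is at most $1$, and it vanishes unless some $Z_i$ is in $A$. It equals $1$ when $A$ is the whole space. For (b),
\begin{equation*}
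\int f\,\diff W=\int_0^\infty W(f>t)\,\diff t\le\int_0^\infty C_M(f>t)\,\diff t=\EP[\max_if(Z_i)].
\end{equation*}
Now apply \eqref{eq:DV} with $W'=Q$ and take the infimum over $W$.
\end{proof}

\subsection{A near-optimal statistic}

The equation $\B_MT=E$ may have no solution, and it involves the unknown normalizing constant. We instead solve
\begin{equation}\label{eq:fixed}
\B_MT\cdot\log T=\lambda E,\qquad\lambda>0.
\end{equation}
The right side is simply an unnormalized likelihood ratio, of which we fix a finite version. For $t\ge1$ and a statistic $T\ge1$, let
\begin{equation*}
\beta(t,x;T)=\E\bigg[\frac{(M+1)t}{t+\sum_{m=1}^MT(Y^{(m)})}\ \bigg|\ X=x\bigg].
\end{equation*}
Start from $T^{[0]}=1$, and let $T^{[k+1]}(x)$ be the unique $t\ge1$ such that
\begin{equation}\label{eq:recursion}
\beta(t,x;T^{[k]})\log t=\lambda E(x).
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $M\ge1$ and $\lambda>0$.
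\begin{itemize}
\item[(a)] The iterates $T^{[k]}$ increase $P$-almost everywhere to a finite solution $T_\lambda$ of \eqref{eq:fixed}.
\item[(b)] This solution satisfies
\begin{equation*}
\EQ[\log\B_MT_\lambda(X)]\ge\KL(Q,P)-D_M-\frac{\log(M+1)}\lambda.
\end{equation*}
\item[(c)] If $Q\in\C_M$, then for every $N\ge1$ there is a $k<N$ with
\begin{equation*}
\EQ[\log\B_MT^{[k]}(X)]\ge\KL(Q,P)-\frac{\log(M+1)}\lambda-\frac{\lambda+\log(M+1)}N.
\end{equation*}
\end{itemize}
\end{theorem}

The idea is that $f=\lambda^{-1}\log T_\lambda$ plays two roles. By \eqref{eq:fixed}, the loss of e-power is $\EQ[\log f]$. Also, the weights $w_i$ are a softmax of $\lambda f(Z_i)$, so they nearly select the largest $f(Z_i)$. Proposition~\ref{prop:selection}(b) then shows that the loss is nearly $D_M$. In part (c), a suitable $\lambda$ gives loss $\epsilon$ within $O(\epsilon^{-2}\log(M+1))$ rounds, whatever the mixing time.

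For the lower bound in Theorem~\ref{thm:main}, we use $T_\lambda$ in $S-M-1$ chains and a constant statistic in the other $M+1$. The constant chains return $1$ and need not be run. They protect the logarithm when all the other e-values are small. The proofs of Theorems~\ref{thm:main} and~\ref{thm:fixed} use only the exchangeability of the $Z_i$. With $C_M(A)=\P(Z_i\in A\text{ for some }i)$, both therefore apply to averages of the permuted serial and tree methods in \citet{howes2023}.

\subsection{Log-optimality without mixing}

As $M\to\infty$, $C_M(A)$ increases to
\begin{equation*}
C_\infty(A)=P(\{y:U(y,A)>0\}),
\end{equation*}
the null mass of the points from which $A$ can be reached. Define $\C_\infty$ and $D_\infty$ from $C_\infty$ as before. They depend on which moves are possible, and not on how likely those moves are.

\begin{prop}\label{prop:limit}
$D_M$ decreases to $D_\infty$. Consequently, $\sup_{M,S}\G(M,S)=\KL(Q,P)-D_\infty$.
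\end{prop}

\begin{corr}\label{cor:nomix}
\leavevmode
\begin{itemize}
\item[(a)] If $P\ll U(y,\cdot)$ for $P$-almost every $y$, then $\G(M,S)\to\KL(Q,P)$ whenever $M\to\infty$ and $S/M\to\infty$.
\item[(b)] Suppose $U(y,\cdot)\ge\eta P$ for all $y$ and $1/L\le E\le L$, where $\eta>0$ and $L\ge e$. Then $D_M=0$ for all $M\ge2\eta^{-1}L\log L$.
\end{itemize}
\end{corr}
\begin{proof}
In (a), $C_\infty(A)=1$ whenever $P(A)>0$, so $Q\in\C_\infty$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:limit}. In (b),
\begin{equation*}
1-C_M(A)=\int U(y,A^c)^{M+1}P(\diff y)\le P(A^c)e^{-\eta MP(A)}.
\end{equation*}
If $P(A)\le1/(2L)$, this is at most $e^{-2LP(A)}\le1-LP(A)\le Q(A^c)$. Otherwise it is at most $P(A^c)/L\le Q(A^c)$. Hence $Q\in\C_M$.
\end{proof}

For a positive null density, part (a) covers one step of random-walk Metropolis with Gaussian proposals, one step of the Metropolis-adjusted Langevin algorithm, and one systematic Gibbs sweep. Under part (b), a fixed $M$ and $J$ give a loss of order at most $1/S$.

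The likelihood ratio cannot do the same. If $E>0$ and $Q\ne P$, then $\sum_iE(Z_i)$ is not almost surely constant, since its terms are conditionally iid. By \eqref{eq:selection} and Jensen's inequality,
\begin{equation*}
\int\frac{\B_ME}{E}\,\diff P=\EP\bigg[\frac{M+1}{\sum_iE(Z_i)}\bigg]>1.
\end{equation*}
So $\B_ME\ne E$, and the loss of this statistic is bounded away from zero uniformly in $S$.

These results carry over to sequential testing. The product of the e-values over iid observations is a Besag-Clifford e-process, and by the strong law its growth rate is the e-power of one factor. Under part (a), one-step chains therefore give growth rates arbitrarily close to the optimal rate $\KL(Q,P)$.

\section{Any number of chains}\label{sec:any}

Theorem~\ref{thm:main} is sharp when $S$ is much larger than $M$. We now remove this restriction, first for weak signals and then for strong ones.

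\subsection{Weak signals}

Let $\Gamma f(x)=\E[f(Y^{(1)})\mid X=x]$, so that $\Gamma=VU$. By \eqref{eq:balance}, $U$ and $V$ are adjoint on $L^2(P)$, whose inner product we write as $\langle\cdot,\cdot\rangle$. Hence $\Gamma$ is self-adjoint with spectrum in $[0,1]$.

\begin{theorem}\label{thm:weak}
Let $E=1+\epsilon h$, where $h$ is bounded and $\int h\,\diff P=0$. For $M,S\ge1$, put
\begin{equation*}
g=\{I+M\Gamma+SM(I-\Gamma)\}^{-1}h.
\end{equation*}
Then, as $\epsilon\downarrow0$,
\begin{equation*}
\G(M,S)=\frac{\epsilon^2}2SM\langle h,(I-\Gamma)g\rangle+O(\epsilon^3),
\end{equation*}
and the common statistic $T=\exp\{\epsilon S(M+1)g\}$ attains this value up to $O(\epsilon^3)$. The implied constants depend only on $M$, $S$ and $\|h\|_\infty$.
\end{theorem}

For $S=1$ we get $T=e^{\epsilon h}$, which is the likelihood ratio to first order. For larger $S$, the function $g$ is proportional to $\sum_{j\geq0}\gamma^j\Gamma^jh$ with $\gamma=(S-1)M/(SM+1)$. The optimal statistic thus amplifies the components of the score that the chain forgets slowly.

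Suppose $\Gamma h=\rho^2h$ with $h\neq0$. Since $\KL(Q,P)=\epsilon^2\langle h,h\rangle/2+O(\epsilon^3)$, the optimal efficiency is
\begin{equation}\label{eq:efficiency}
\lim_{\epsilon\downarrow0}\frac{\G(M,S)}{\KL(Q,P)}=\frac{SM(1-\rho^2)}{SM(1-\rho^2)+1+M\rho^2}.
\end{equation}
The proof also shows that the efficiency of $T\propto E$ is at most $1-\rho^4$, for all $M$ and $S$. With $\rho=0.9$, $M=10$ and $S=100$, these two quantities are about $95\%$ and $34\%$.

For a reversible chain whose one-step eigenvalue $\phi$ is close to $1$, we have $\rho=\phi^J$. The likelihood ratio then needs $J$ to be at least of order $1/(1-\phi)$ to reach efficiency $1/2$. By \eqref{eq:efficiency}, the optimal statistic reaches it with $J=M=1$ as soon as $S\ge2/(1-\phi^2)$. The total number of transitions is of the same order, but they can now be made in two parallel rounds.

\subsection{Strong signals}\label{sec:strong}

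Under the alternative, $(X,Y^{(0)})$ has law $(Q\otimes V)(\diff x,\diff y)=Q(\diff x)V(x,\diff y)$. For a joint law $\pi$ with marginals $\pi_1$ and $\pi_2$, and for $r\geq0$, define
\begin{equation*}
F(r)=\min\{\KL(\pi_2,P):\pi_1=Q,\ \KL(\pi,Q\otimes V)\le r\}.
\end{equation*}
This measures how close to the null the hub can be steered at entropy cost $r$. The minimum exists because the divergence is weakly lower semicontinuous and has compact sublevel sets. The value $F(0)$ is the single-chain loss found by \citet{dombowsky2026}. For $a,b\geq0$, put
\begin{equation*}
\Psi(a,b)=\max_{0\le r\le b}\ \min\{a-r,\ \KL(Q,P)-F(r)\}.
\end{equation*}

\begin{theorem}\label{thm:strong}
\leavevmode
\begin{itemize}
\item[(a)] For all $M,S\ge1$, we have $\G(M,S)\le\Psi(\log(M+1),\log S)$.
\item[(b)] Let $\G_n$ be the optimal e-power for testing $P^{\otimes n}$ against $Q^{\otimes n}$ with kernels $U^{\otimes n}$ and $V^{\otimes n}$. If $n^{-1}\log M_n\to a$ and $n^{-1}\log S_n\to b$, with $a,b\in[0,\infty)$, then
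\begin{equation*}
n^{-1}\G_n(M_n,S_n)\longrightarrow\Psi(a,b).
\end{equation*}
The limit is approached by common statistics $T(x)=\exp\sum_{i=1}^nu(x_i)$ with $u$ bounded.
\end{itemize}
\end{theorem}

Informally, a fraction $e^{-nr}$ of the hubs drift toward the null as though they had been steered at cost $r$. Some such hubs are present when $r<b$. A suitable statistic pays enough on these chains to make up for their rarity, until the payment reaches the cap $M+1$. The cap produces the term $a-r$.

Let
\begin{equation*}
r^*=\inf\{\KL(\pi,Q\otimes V):\pi_1=Q,\ \pi_2=P\}\in[0,\infty]
\end{equation*}
be the cost of the Schr\"odinger bridge from $Q$ to $P$ with reference kernel $V$.

\begin{corr}\label{cor:threshold}
In Theorem~\ref{thm:strong}(b), the limit equals $\KL(Q,P)$ if and only if
\begin{equation*}
b\ge r^*\qquad\text{and}\qquad a\ge\KL(Q,P)+r^*.
\end{equation*}
\end{corr}
\begin{proof}
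The limit equals $\KL(Q,P)$ exactly when some $r\in[0,b]$ has $F(r)=0$ and $a-r\ge\KL(Q,P)$. The infimum defining $r^*$ is attained when it is finite, so $F(r)=0$ exactly when $r\ge r^*$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Autoregressive models}

Let $P=\N(0,1)$ and $U(y,\cdot)=V(y,\cdot)=\N(\rho y,1-\rho^2)$ with $|\rho|<1$. This is $J$ steps of an AR(1) process with autocorrelation $\phi$, where $\rho=\phi^J$.

\subsubsection{Mean-shift}

Let $Q=\N(\mu,1)$ with $\mu>0$. Define the averaged hard-rank e-value
\begin{equation*}
R_M(x)=(M+1)\,\P\Big(\max_{1\le m\le M}Y^{(m)}\le x\ \Big|\ X=x\Big).
\end{equation*}
It is $M+1$ times the conditional probability that the Besag-Clifford p-value takes its smallest value. By exchangeability, it is also the $P$-density of the null law $G$ of $\max_iZ_i$.

\begin{prop}\label{prop:gauss}
The ratio $Q((-\infty,x])/G((-\infty,x])$ attains a minimum $c\in(0,1)$ at some $x_0\in\mathbb R$. Let
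\begin{equation*}
B^*(x)=\begin{cases}E(x)/c,&x\le x_0,\\ R_M(x),&x>x_0.\end{cases}
\end{equation*}
Then $B^*$ is the $P$-density of a minimizer in the definition of $D_M$. Hence
\begin{equation*}
\lim_{S\to\infty}\G(M,S)=\EQ[\log B^*(X)]<\mu^2/2.
\end{equation*}
\end{prop}

The optimum pays as much as exchangeability allows in the upper tail, and spreads the rest in proportion to the likelihood ratio. The construction resembles ironing in auction design \citep{myerson1981}.

The function $F$ is also explicit. The divergence of any law from a Gaussian is at least the squared difference of their means divided by twice the Gaussian's variance. So if $\pi_2$ has mean $\tau$, then $\KL(\pi_2,P)\ge\tau^2/2$. Applying the same bound conditionally on $X$, and then Jensen's inequality, gives $\KL(\pi,Q\otimes V)\ge(\tau-\rho\mu)^2/\{2(1-\rho^2)\}$. Shifting $V$ by a constant attains both bounds. Therefore
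\begin{equation*}
F(r)=\frac12\Big(|\rho|\mu-\sqrt{2(1-\rho^2)r}\Big)_+^2,
\end{equation*}
and the thresholds of Corollary~\ref{cor:threshold} are
\begin{equation*}
a\ge\frac{\mu^2}{2(1-\rho^2)},\qquad b\ge\frac{\rho^2\mu^2}{2(1-\rho^2)}.
\end{equation*}

\subsubsection{Rescaling}

Let $Q=\N(0,\sigma^2)$, let $v$ be the positive root of $v+v^2\rho^2/(1-\rho^2)^2=\sigma^2$, and put
\begin{equation*}
T(x)=\exp\bigg\{-\frac{x^2}2\Big(\frac1v-\frac1{1-\rho^2}\Big)\bigg\}.
\end{equation*}
Reweighting $U(y,\cdot)$ by $T$ gives $\N(v\rho y/(1-\rho^2),v)$, and the mixture of these laws over $y\sim P$ is $Q$. So $\B_\infty T=E$ for every $\sigma^2$ and $\rho$.

\subsection{Markov random fields}

Let $P$ be a positive Markov random field on $n$ sites with finitely many states per site, and let $U$ consist of $J$ random-scan Gibbs updates. Then $U(y,\{x\})>0$ exactly when $x$ and $y$ differ in at most $J$ sites. So $C_\infty(A)$ is the null probability of the Hamming neighborhood of $A$ of radius $J$.

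By the marriage theorem \citep{strassen1965}, $Q\in\C_\infty$ if and only if $Q$ and $P$ have a coupling that always differs in at most $J$ sites. By Proposition~\ref{prop:limit}, this is the exact condition for approaching log-optimality. In particular, $J=n$ always suffices, even at temperatures where the mixing time is exponential in $n$. The required $M$ and $S$ may then be exponential instead.

\section{Discussion}\label{sec:discussion}

Averaging over chains changes which test statistic should be used. The limiting e-power is decided by where the chain can go, and the transition probabilities decide how many chains and draws are needed to approach it. For weak signals, parallel chains substitute for sequential steps at comparable cost. For strong signals the substitution has an exponential price, so longer chains are preferable when total work is the main constraint.

Two limitations remain. First, we have not computed $\G(M,S)$ exactly for a fixed alternative and a small number of chains. Second, our results count the simulation used by the test, and not the work of finding its statistic. Each round of \eqref{eq:recursion} updates a function on the whole sample space, and would have to be approximated in a large model. An approximation computed independently of the data cannot harm validity, and it can be reused for every observation in a sequential test. How accurately it can be learned at a given cost is an open question.

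\begin{thebibliography}{99}
\bibitem[Artstein(1983)]{artstein1983} Artstein, Z. (1983). Distributions of random sets and random selections. \textit{Israel Journal of Mathematics}, 46.
\bibitem[Baradat and Ventre(2022)]{baradat2022} Baradat, A. and Ventre, E. (2022). Convergence of the Sinkhorn algorithm when the Schr\"odinger problem has no solution. arXiv preprint.
\bibitem[Besag and Clifford(1989)]{besag1989} Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. \textit{Biometrika}, 76.
\bibitem[Border(1991)]{border1991} Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. \textit{Econometrica}, 59.
\bibitem[Borell(1985)]{borell1985} Borell, C. (1985). Geometric bounds on the Ornstein-Uhlenbeck velocity process. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 70.
\bibitem[Bortolato(2026)]{bortolato2026} Bortolato, E. (2026). Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583.
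\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \textit{Annals of Applied Probability}, 28.
\bibitem[Dombowsky et~al.(2026)]{dombowsky2026} Dombowsky, A., Engelhardt, B. E., and Ramdas, A. (2026). Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845.
\bibitem[Fortet(1940)]{fortet1940} Fortet, R. (1940). R\'esolution d'un syst\`eme d'\'equations de M. Schr\"odinger. \textit{Journal de Math\'ematiques Pures et Appliqu\'ees}, 19.
\bibitem[Howes(2023)]{howes2023} Howes, M. (2023). Markov chain Monte Carlo significance tests. arXiv:2310.04924.
\bibitem[Koning and van Meer(2025)]{koning2025} Koning, N. W. and van Meer, S. (2025). Fuzzy prediction sets: conformal prediction with e-values. arXiv:2509.13130.
\bibitem[L\'eger(2021)]{leger2021} L\'eger, F. (2021). A gradient descent perspective on Sinkhorn. \textit{Applied Mathematics and Optimization}, 84.
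\bibitem[L\'eonard(2014)]{leonard2014} L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. \textit{Discrete and Continuous Dynamical Systems}, 34.
\bibitem[Liu et~al.(2018)]{liu2018} Liu, J., Courtade, T. A., Cuff, P., and Verd\'u, S. (2018). A forward-reverse Brascamp-Lieb inequality: entropic duality and Gaussian optimality. \textit{Entropy}, 20.
\bibitem[Myerson(1981)]{myerson1981} Myerson, R. B. (1981). Optimal auction design. \textit{Mathematics of Operations Research}, 6.
\bibitem[Pournaderi(2026)]{pournaderi2026} Pournaderi, M. (2026). Calibrated order-randomized Rosenblatt tests. arXiv:2609.37477.
\bibitem[Qu et~al.(2023)]{qu2023} Qu, Z., Galichon, A., Gao, W., and Ugander, J. (2023). On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
\bibitem[Ramdas and Wang(2025)]{ramdas2025} Ramdas, A. and Wang, R. (2025). Hypothesis testing with e-values. arXiv:2410.23614.
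\bibitem[Strassen(1965)]{strassen1965} Strassen, V. (1965). The existence of probability measures with given marginals. \textit{Annals of Mathematical Statistics}, 36.
\bibitem[Wang and Ramdas(2022)]{wang2022} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \textit{Journal of the Royal Statistical Society, Series B}, 84.
\end{thebibliography}

\appendix
\section*{Supplemental material}
\section{Proofs}

We prove Theorem~\ref{thm:fixed} first, since Theorem~\ref{thm:main} relies on it.

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
(a) The map $t\mapsto\beta(t,x;T)$ is positive, continuous and nondecreasing. Hence $t\mapsto\beta(t,x;T)\log t$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and the iterates are well defined, finite and measurable. Since $\beta$ is nonincreasing in $T$, the update preserves order. As $T^{[1]}\ge T^{[0]}$, the iterates increase. It follows that
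\begin{equation*}
\B_MT^{[k]}(x)\log T^{[k]}(x)=\beta(T^{[k]}(x),x;T^{[k]})\log T^{[k]}(x)\le\lambda E(x).
\end{equation*}
Integrate against $P$ and use \eqref{eq:selection}. The weights $w_i$ are ordered in the same way as the values $\log T^{[k]}(Z_i)$, so the weighted mean of these values is at least their plain mean. Thus
\begin{equation*}
\lambda\ge\EP\Big[\sum_iw_i\log T^{[k]}(Z_i)\Big]\ge\int\log T^{[k]}\,\diff P.
\end{equation*}
By monotone convergence, $T_\lambda=\lim_kT^{[k]}$ is finite $P$-almost everywhere. Each $Y^{(m)}$ has null law $P$. So for $P$-almost every $x$, the limit is finite at $x$ and, almost surely given $X=x$, at all the draws. Bounded convergence in \eqref{eq:recursion} gives \eqref{eq:fixed} at these $x$. We set $T_\lambda=1$ on the null set where the limit is infinite.

(b) Let $f=\lambda^{-1}\log T_\lambda\ge0$, and let $w_i$ be the weights of $T_\lambda$. Equation \eqref{eq:fixed} says that $f\,\B_MT_\lambda=E$. Together with \eqref{eq:selection}, this gives
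\begin{equation}\label{eq:tworoles}
\EQ[\log f(X)]=\KL(Q,P)-\EQ[\log\B_MT_\lambda(X)],\qquad\EP\Big[\sum_iw_if(Z_i)\Big]=1.
\end{equation}
Moreover,
\begin{align*}
\lambda\max_if(Z_i)\le\log\sum_iT_\lambda(Z_i)&=\lambda\sum_iw_if(Z_i)-\sum_iw_i\log w_i\\
&\le\lambda\sum_iw_if(Z_i)+\log(M+1).
\end{align*}
Taking expectations,
\begin{equation}\label{eq:maxbound}
\EP[\max_if(Z_i)]\le1+\frac{\log(M+1)}\lambda.
\end{equation}
Proposition~\ref{prop:selection}(b) now gives $\EQ[\log f(X)]\le D_M+\lambda^{-1}\log(M+1)$. By \eqref{eq:tworoles}, this is the claim.

(c) The ratio $\beta(t,x;T)/t$ is nonincreasing in $t$. Hence, $Q$-almost everywhere,
\begin{equation*}
\B_MT^{[k]}\ge\frac{T^{[k]}}{T^{[k+1]}}\cdot\frac{\lambda E}{\log T^{[k+1]}}\ge\frac{T^{[k]}}{T^{[k+1]}}\cdot\B_MT_\lambda.
\end{equation*}
Take logarithms and average over $k<N$. The ratios telescope, so
\begin{equation*}
\frac1N\sum_{k<N}\log\B_MT^{[k]}\ge\log\B_MT_\lambda-\frac{\log T^{[N]}}N\ge\log\B_MT_\lambda-\frac{\lambda f}N.
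\end{equation*}
If $Q\in\C_M$, then $D_M=0$, and $\lambda\EQ[f(X)]\le\lambda+\log(M+1)$ by Proposition~\ref{prop:selection}(b) and \eqref{eq:maxbound}. Integrating against $Q$ and applying (b) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Given any statistics, let $B=S^{-1}\sum_s\B_MT_s$. By Proposition~\ref{prop:selection}(a) and convexity, $B$ is the $P$-density of some $W\in\C_M$. Jensen's inequality, applied conditionally on $X$, gives
\begin{equation*}
\EQ[\log\Ebar]\le\EQ[\log B(X)]=\KL(Q,P)-\KL(Q,W)\le\KL(Q,P)-D_M.
\end{equation*}

For the lower bound, let $N=S-M-1\geq0$. Use $T_\lambda$ in $N$ chains and a constant statistic in the others. Then $S\Ebar=M+1+\sum_{s=1}^Ne_s$, where, given $X$, the $e_s$ are iid in $(0,M+1]$ with mean $\B_MT_\lambda(X)$. Let $e_0$ be one more conditionally independent copy. By symmetry and the bound $e_0\le M+1$,
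\begin{equation*}
1=\E\bigg[\frac{(N+1)e_0}{e_0+\sum_{s=1}^Ne_s}\,\bigg|\,X\bigg]
\ge\E\bigg[\frac{(N+1)e_0}{S\Ebar}\,\bigg|\,X\bigg]
=\frac{S-M}S\,\E\bigg[\frac{\B_MT_\lambda(X)}{\Ebar}\,\bigg|\,X\bigg].
\end{equation*}
Jensen's inequality yields
\begin{equation*}
\EQ[\log\Ebar]\ge\EQ[\log\B_MT_\lambda(X)]+\log(1-M/S).
\end{equation*}
Apply Theorem~\ref{thm:fixed}(b) and let $\lambda\to\infty$. Finally, $\C_M$ is closed in total variation, so Pinsker's inequality shows that $D_M=0$ if and only if $Q\in\C_M$. The same is true for $M=\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
The sets $\C_M$ increase and lie in $\C_\infty$, so $D_M$ decreases to a limit that is at least $D_\infty$. For the reverse inequality, fix $W\in\C_\infty$ with $\KL(Q,W)<\infty$. By stationarity, $P(A)=0$ implies $C_\infty(A)=0$, so $W\ll P$.

Let $f_M$ be the function $f$ in the proof of Theorem~\ref{thm:fixed}, with $\lambda=M\log(M+1)$. By Proposition~\ref{prop:selection}(a), \eqref{eq:tworoles} and \eqref{eq:maxbound},
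\begin{equation*}
D_M\le\EQ[\log f_M(X)],\qquad\EP\big[\max_{0\le i\le M}f_M(Z_i)\big]\le1+1/M.
\end{equation*}
Fix $c>1$ and put $g_M=\min(f_M,c^2)$. Where $E>0$,
\begin{equation*}
\log f_M=\log g_M+\log^+(f_M/c^2)\le\log g_M+\log^+(E/c)+\frac{f_M}{cE}.
\end{equation*}
Since $\int f_M\,\diff P\le2$, inequality \eqref{eq:DV} gives
\begin{equation}\label{eq:trunc}
D_M\le\KL(Q,W)+\log\int g_M\,\diff W+\EQ[\log^+(E(X)/c)]+\frac2c.
\end{equation}

Along a subsequence, $g_M$ converges weakly in $L^2(P)$ to some $g\geq0$. The $g_M$ are uniformly bounded and $W\ll P$, so $\int g_M\,\diff W\to\int g\,\diff W$ along it. For fixed $k$, the functional $\varphi\mapsto\EP[\max_{0\le i\le k}\varphi(Z_i)]$ is convex and continuous on $L^2(P)$, and hence weakly lower semicontinuous. Its value at $g$ is therefore at most $1$. By monotone convergence,
\begin{equation*}
\int g\,\diff W\le\int_0^\infty C_\infty(g>t)\,\diff t=\lim_{k\to\infty}\EP\big[\max_{0\le i\le k}g(Z_i)\big]\le1.
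\end{equation*}
In \eqref{eq:trunc}, let $M\to\infty$ along the subsequence and then let $c\to\infty$. As $\log E$ is $Q$-integrable, we obtain $\lim_MD_M\le\KL(Q,W)$. Take the infimum over $W$. The second claim follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
Write $H=I+M\Gamma+SM(I-\Gamma)=(SM+1)I-(S-1)M\Gamma$. The Neumann series shows that $g=H^{-1}h$ exists and that $\|g\|_\infty\le\|h\|_\infty/(M+1)$. Integrating $Hg=h$ gives $\int g\,\diff P=0$. For bounded $\varphi$, let
\begin{align*}
\zeta_\varphi&=\sum_{s=1}^S\sum_{m=1}^M\{\varphi(Y_s^{(m)})-\Gamma\varphi(X)\},\\
\xi_\varphi&=\sum_{s=1}^S\sum_{m=1}^M\{\varphi(X)-\varphi(Y_s^{(m)})\}=SM(I-\Gamma)\varphi(X)-\zeta_\varphi.
\end{align*}
Given $X$, the chains are independent and $\zeta_\varphi$ has mean zero. Exchangeability gives $\EP[\varphi(Y^{(1)})\varphi(Y^{(2)})]=\langle\varphi,\Gamma\varphi\rangle$. Therefore
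\begin{align*}
\EP[\zeta_\varphi^2]&=S\{M\langle\varphi,\varphi\rangle+M(M-1)\langle\varphi,\Gamma\varphi\rangle-M^2\langle\Gamma\varphi,\Gamma\varphi\rangle\}\\
&=SM\langle(I+M\Gamma)\varphi,(I-\Gamma)\varphi\rangle,
\end{align*}
and so
\begin{equation}\label{eq:moments}
\EP[h(X)\xi_\varphi]=SM\langle h,(I-\Gamma)\varphi\rangle,\qquad\EP[\xi_\varphi^2]=SM\langle H\varphi,(I-\Gamma)\varphi\rangle.
\end{equation}
For $\varphi=g$, both moments equal $v=SM\langle h,(I-\Gamma)g\rangle$.

\textit{Lower bound.} If $T=1+\epsilon S(M+1)\varphi+O(\epsilon^2)$ uniformly, then $\Ebar=1+\epsilon\xi_\varphi+O(\epsilon^2)$ uniformly. Since $\EP[\Ebar-1]=0$ exactly, expanding the logarithm gives
\begin{equation}\label{eq:expansion}
\EQ[\log\Ebar]=\EP[\{1+\epsilon h(X)\}\log\Ebar]=\epsilon^2\,\EP\big[h(X)\xi_\varphi-\tfrac12\xi_\varphi^2\big]+O(\epsilon^3).
\end{equation}
For $\varphi=g$, this is $\epsilon^2v/2+O(\epsilon^3)$.

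\textit{Upper bound.} We construct a law close to the alternative under which every $\Ebar$ still has mean $1$. Let $\psi=(I+M\Gamma)g$. For small $\epsilon$, define
\begin{equation*}
\Pi=\{1+\epsilon\psi(X)\}\prod_{s=1}^S\frac{1+\epsilon g(X)+\epsilon\sum_{m=1}^Mg(Y_s^{(m)})}{1+\epsilon\psi(X)}.
\end{equation*}
Given $X$, the factors in the product are positive and independent, with mean $1$. So $\Pi$ is a probability density with respect to the null. Under this density, $X$ and the draws of any one chain have density $1+\epsilon\sum_{i=0}^Mg(Z_i)$ with respect to their null law, so they are exchangeable. Hence $\EP[\Pi\,\Ebar]=1$ for all statistics $T_1,\dots,T_S$. By \eqref{eq:DV},
\begin{equation*}
\G(M,S)\le\EP\bigg[E(X)\log\frac{E(X)}\Pi\bigg]=\frac12\EP[\{E(X)-\Pi\}^2]+O(\epsilon^3).
\end{equation*}
The expansion holds because both densities are $1+O(\epsilon)$ uniformly and integrate to $1$. Now $\Pi=1+\epsilon\{\psi(X)+\zeta_g\}+O(\epsilon^2)$ and $h-\psi=SM(I-\Gamma)g$. Thus $E(X)-\Pi=\epsilon\xi_g+O(\epsilon^2)$, and the bound equals $\epsilon^2v/2+O(\epsilon^3)$.

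\textit{The likelihood ratio.} The statistic $T=E$ corresponds to $\varphi=h/\{S(M+1)\}$. If $\Gamma h=\rho^2h$, put $z=M(1-\rho^2)/(M+1)$. By \eqref{eq:moments}, $\EP[h(X)\xi_\varphi]=z\langle h,h\rangle$ and $\EP[\xi_\varphi^2]\ge z^2\langle h,h\rangle$. By \eqref{eq:expansion}, the efficiency is at most $2z-z^2\le1-\rho^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
The function $F$ is convex and nonincreasing, and $F(0)\le\KL(Q,P)$ by data processing. It is continuous at $0$ by Pinsker's inequality and the lower semicontinuity of the divergence. So $F$ is continuous on $[0,\infty)$, and $\Psi$ is continuous on $[0,\infty)^2$.

\textit{Part (a).} Fix the statistics and let $X\sim Q$. We may assume that $\Ebar>0$ almost surely, since otherwise the e-power is $-\infty$. Given all the simulations, pick a chain $\sigma$ with probabilities $p_s=\widehat E_{M,s}/(S\Ebar)$. Then
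\begin{equation*}
\log\Ebar=\log\widehat E_{M,\sigma}-\log(Sp_\sigma).
\end{equation*}
Let $\Lambda$ be the law of $(\sigma,X,Y_\sigma^{(0)},\dots,Y_\sigma^{(M)})$. Let $\Lambda_Q$ and $\Lambda_P$ be the laws of the same vector when $\sigma$ is uniform and independent of everything else, with $X\sim Q$ and $X\sim P$ respectively. By data processing,
\begin{equation*}
r:=\KL(\Lambda,\Lambda_Q)\le\EQ[\log(Sp_\sigma)]\le\log S.
\end{equation*}
Consequently,
\begin{equation}\label{eq:first}
\EQ[\log\Ebar]\le\int\log\widehat E_{M,\sigma}\,\diff\Lambda-r\le\log(M+1)-r.
\end{equation}

Since $X$ has law $Q$ under $\Lambda$, we have $\KL(\Lambda,\Lambda_P)=\KL(Q,P)+r$. Let $\nu$ be the law of the selected hub. Data processing shows that $\KL(\nu,P)$ is finite. It also shows that the law of $(X,Y_\sigma^{(0)})$ is feasible for $F(r)$, so $\KL(\nu,P)\ge F(r)$. Under $\Lambda_P$, the e-value $\widehat E_{M,\sigma}$ has mean $1$ given $\sigma$ and the hub. Hence $\widehat E_{M,\sigma}\cdot(\diff\nu/\diff P)(Y_\sigma^{(0)})$ has $\Lambda_P$-mean $1$, and \eqref{eq:DV} gives
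\begin{equation*}
\int\log\widehat E_{M,\sigma}\,\diff\Lambda+\KL(\nu,P)\le\KL(Q,P)+r.
\end{equation*}
With the first inequality in \eqref{eq:first}, this yields $\EQ[\log\Ebar]\le\KL(Q,P)-F(r)$. Both bounds hold with the same $r\in[0,\log S]$, which proves (a).

\textit{Part (b), upper bound.} Let $F_n$ be the function $F$ for the product problem. Take a law that is feasible for $F_n(nr)$, and average its $n$ coordinate-pair marginals. Divergence from a product measure is superadditive, and divergence is convex. So the average is feasible for $F(r)$, and its objective is at most $1/n$ times the original one. Thus $F_n(nr)\ge nF(r)$, and part (a) gives
\begin{equation*}
n^{-1}\G_n(M_n,S_n)\le\Psi\big(n^{-1}\log(M_n+1),\,n^{-1}\log S_n\big)\longrightarrow\Psi(a,b).
\end{equation*}

\textit{Part (b), choice of statistic.} By continuity, it suffices to approach the rate $\min\{a-r,\KL(Q,P)-F(r)\}$ when $r=0$ or $0<r<b$. Fix $\delta>0$, with $\delta<b-r$ in the second case. Let $\nu$ be the second marginal of a minimizer for $F(r)$. Let $\pi$ minimize $\KL(\pi,Q\otimes V)$ among couplings of $Q$ and $\nu$, and call the minimum $c$. Then $c\le r$.

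For a probability measure $W$, put
\begin{equation*}
I(W)=\inf\big\{\KL\big(\pi',\nu(\diff y)U(y,\diff x)\big):\pi'_1=W,\ \pi'_2=\nu\big\}.
\end{equation*}
For a coupling $\pi'$ of $Q$ and $\nu$, expand $\KL(\pi',P\otimes V)$ by the chain rule in both orders, using \eqref{eq:balance}. This gives
\begin{equation*}
\KL(Q,P)+\KL(\pi',Q\otimes V)=\KL(\nu,P)+\KL\big(\pi',\nu(\diff y)U(y,\diff x)\big),
\end{equation*}
and hence $I(Q)=\KL(Q,P)+c-F(r)$.

The function $I$ is convex and has weakly compact sublevel sets. By the Gibbs variational formula applied for each $y$, its convex conjugate at a bounded continuous $u$ is $\int\log Ue^u\,\diff\nu$. By the Fenchel-Moreau theorem, $I$ equals its biconjugate. So there is a bounded continuous $u$ with
\begin{equation}\label{eq:dual}
d:=\int u\,\diff Q-\int\log Ue^u\,\diff\nu\ \ge\ \KL(Q,P)+c-F(r)-\delta.
\end{equation}
Use $T(x)=\exp\sum_iu(x_i)$ in every chain.

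\textit{Part (b), lower bound.} Call a hub $y$ \textit{good} for $x$ if
\begin{equation*}
\sum_{i=1}^n\{u(x_i)-\log Ue^u(y_i)\}\ge n(d-\delta).
\end{equation*}
Given $X=x$ and a good hub, $\sum_mT(Y^{(m)})/T(x)$ has mean at most $M_ne^{-n(d-\delta)}$. By Markov's inequality, with probability at least $1-e^{-n\delta}$ the e-value of that chain is at least
\begin{equation*}
\frac{M_n+1}{1+M_ne^{-n(d-2\delta)}}\ \ge\ \frac12\min\{M_n+1,e^{n(d-2\delta)}\}.
\end{equation*}
Call a chain \textit{successful} if its e-value is at least the right side. We claim that, with probability tending to $1$, the fraction of successful chains is at least $\frac18e^{-n(c+\delta)}$.

If $r=0$, then $\pi=Q\otimes V$. By the law of large numbers, a given chain is successful with probability tending to $1$. The claim follows from Markov's inequality applied to the fraction of failures.

Now let $0<r<b$. Under $\pi^{\otimes n}$, with probability tending to $1$, the hub is good and
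\begin{equation*}
\prod_{i=1}^n\frac{\diff\pi}{\diff(Q\otimes V)}(x_i,y_i)\le e^{n(c+\delta)}.
\end{equation*}
So for $x$ in a set whose $Q^{\otimes n}$-probability tends to $1$, this event has conditional $\pi^{\otimes n}$-probability at least $1/2$. For such $x$, a change of measure shows that a hub from $V^{\otimes n}(x,\cdot)$ is good with probability at least $\frac12e^{-n(c+\delta)}$. For large $n$, each chain is then successful with probability at least $\frac14e^{-n(c+\delta)}$. The chains are independent given $x$, and $S_ne^{-n(c+\delta)}\to\infty$. Chebyshev's inequality proves the claim.

By the claim and \eqref{eq:dual}, with probability tending to $1$,
\begin{align*}
n^{-1}\log\bar E_{M_n,S_n}&\ge\min\{a,d-2\delta\}-c-\delta-o(1)\\
&\ge\min\{a-r,\KL(Q,P)-F(r)\}-4\delta-o(1),
\end{align*}
where the $o(1)$ term is deterministic. Also, $n^{-1}\log\bar E_{M_n,S_n}\ge-2\|u\|_\infty$ always holds. The lower bound therefore passes to the expectation. Letting $\delta\downarrow0$ completes the proof.
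\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}

We use the following theorem of \citet{borell1985}. For $P=\N(0,1)$, $U(y,\cdot)=\N(\rho y,1-\rho^2)$ and $k>1$, half-lines maximize $\int U(y,A)^kP(\diff y)$ among Borel sets $A$ of a given $P$-measure. Applying it to complements shows that half-lines minimize $C_M$ among sets of a given $P$-measure.

\begin{proof}
\textit{The threshold.} The ratio in the statement is positive and continuous. It tends to $\infty$ as $x\to-\infty$, because $\max_iZ_i\ge(Z_0+Z_1)/2$, which is a centered Gaussian with variance $(1+\rho^2)/2<1$. It tends to $1$ as $x\to\infty$. It is below $1$ for large $x$, because then
\begin{equation*}
G((x,\infty))\le(M+1)P((x,\infty))<Q((x,\infty)).
\end{equation*}
So it has a minimum $c\in(0,1)$ at some $x_0$. The first-order condition gives $E(x_0)/R_M(x_0)=c$.

We can write $Y^{(m)}=\rho^2X+\varepsilon_m$ for a nondegenerate Gaussian vector $\varepsilon$ independent of $X$. Thus $R_M(x)=(M+1)\P(\max_m\varepsilon_m\le(1-\rho^2)x)$. This function is positive, continuous and increasing. It is log-concave because Gaussian measures are log-concave. In particular, $B^*$ is continuous and increasing.

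\textit{Feasibility.} Let $W^*$ have $P$-density $B^*$. By the definition of $c$, it is a probability measure and $W^*((-\infty,x])\ge G((-\infty,x])$ for all $x$. Hence $W^*(H)\le G(H)=C_M(H)$ for every upper half-line $H$. Given a Borel set $A$, choose such an $H$, possibly empty or all of $\mathbb R$, with $P(H)=P(A)$. Then
\begin{equation*}
W^*(A)\le W^*(H)\le C_M(H)\le C_M(A).
\end{equation*}
The first inequality holds because $B^*$ is increasing, and the last is Borell's theorem. So $W^*\in\C_M$.

\textit{Optimality.} Let $f=E/B^*$, which equals $c$ up to $x_0$ and $E/R_M$ beyond it. The function $E/R_M$ is log-convex, and hence convex. Its $G$-average over $(-\infty,x_0]$ is $c$, so it is at most $c$ at some point to the left of $x_0$. As it equals $c$ at $x_0$, it is nondecreasing on $[x_0,\infty)$. Thus $f$ is nondecreasing, and
\begin{equation*}
\EP[\max_if(Z_i)]=\int f\,\diff G=c\,G((-\infty,x_0])+Q((x_0,\infty))=1.
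\end{equation*}
Proposition~\ref{prop:selection}(b) gives $D_M\ge\EQ[\log f(X)]=\KL(Q,W^*)$, so $W^*$ is a minimizer. Since $c<1$, we have $W^*\ne Q$ and $D_M>0$. The last statement follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
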